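# A POLYNOMIAL LOWER BOUND FOR BALANCED ROUTING WITH A VARYING BALANCING RATE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract** In a balanced flow, as defined by M. Minoux, no arc carries more than a prescribed share of the total flow. We ask how well balance can be kept when routes are added one at a time and never withdrawn. This leads to rounding an increasing chain of $T$ flows with integer values to an increasing chain of integral flows with the same values. For acyclic networks with at most $m$ arcs, where $m\ge\max(2,T^8)$, we prove that the worst-case error is $\Theta(\min(T,\sqrt{T\log m}))$. Thus independent rounding of the increments is optimal up to a constant factor in this range. If $T$ is unrestricted, an overload of $m^{1/14-o(1)}$ can be unavoidable. We also construct time-varying rates for an $N\times N$ crossbar switch such that every schedule without speedup lags by at least $N^{1/7-o(1)}$ on some entry. The lower bounds hold even when all the data are known in advance.

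## 1. Introduction

Balanced flows come from the work of M. Minoux [9] on reliable telephone routing. If each line carries only a limited share of the routes between two cities, then the failure of one line blocks only that share. A. Nakayama [10] used constraints of the form $f(a)\le\alpha(a)y+\beta(a)$, where $y$ is the flow value and $\alpha$ is the balancing rate function. For a constant $\alpha$, he found a maximum balanced flow by treating $y$ as a parameter. U. Zimmermann [17] studied the integral version of the problem.

Telephone routes are indivisible. For one integer value of $y$ this costs little, since a flow can be rounded with an error less than one on each arc [5]. However, the number of routes grows with the demand, and one would like to keep the routes already in use. We must then round an increasing chain of flows so that it remains increasing. The question is how much of the integrality theorem survives this requirement.

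Two cases are well behaved. If the network consists of parallel arcs, R. Tijdeman's solution of the chairman assignment problem [16] gives an error less than one for every chain. S. Liu and V. Reis [8] have recently extended it to weighted demands. If the network is arbitrary but the flows grow proportionally, repeated halving gives an error $O(\log y)$; see Proposition 3, and T. H. Szymanski [14] for a related decomposition. Some logarithmic error is unavoidable by W. M. Schmidt's theorem [13], because the arcs of a path with side exits count the points of a sequence in nested intervals. For a general chain of $T$ flows on $m$ arcs, one can apply the randomized rounding of P. Raghavan and C. D. Thompson [11] to each increment. This gives an error $O(\sqrt{T\log m})$, but it makes no use of the fact that all the increments belong to one commodity.

The same question arises for an $N\times N$ crossbar switch, where doubly stochastic rate matrices have to be tracked by permutation matrices. C.-S. Chang, W.-J. Chen and H.-Y. Huang [3] obtained a lag $O(N^2)$ for a fixed matrix. V. Tabatabaee, L. Georgiadis and L. Tassiulas [15] showed that varying rates can be tracked within one packet when $N=2$. M. Rosenblum, M. X. Goemans and V. Tarokh [12] bounded the backlog of a port by $O(N^2)$ for varying rates, and proved a lower bound $\Omega(N)$ per port for on-line algorithms. We know of no earlier polynomial lower bound, for switches or for networks, that applies when the rates are known in advance.

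In this paper, we show that randomized rounding, together with the trivial bound $T$, is optimal up to a constant factor whenever $m\ge\max(2,T^8)$ (Theorem 6). Consequently, a varying balancing rate function can force an overload $m^{1/14-o(1)}$, although fractional routes would need none (Corollary 7). For switches with varying rates and no speedup, we prove a lower bound $N^{1/7-o(1)}$ on the lag of a single entry (Theorem 8). Hence Tijdeman's theorem does not extend to paths or to perfect matchings, even with a polylogarithmic error. We do not claim that the exponents $1/14$ and $1/7$ are optimal.

Some ingredients of the proofs are known. Layered networks whose directions are in convex position were used by W. Hesse [6]. Polynomial discrepancy bounds were given by B. Chazelle and A. Lvov [4] for points and lines, and by G. Bodwin et al. [2] for unique shortest paths. In those problems the paths are prescribed, whereas our routes may be any source-to-sink paths. The new step is to force most routes onto prescribed lines by means of a few heavily loaded arcs.

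## 2. Balanced Routing Problem

Let $G=(V,A)$ be an acyclic directed graph with $m$ arcs, a source $s$ and a sink $t$. Parallel arcs are allowed. A *flow* is a function $f:A\to\mathrm R_+$ which is conserved at every vertex other than $s$ and $t$. A *route* is a directed path from $s$ to $t$, which we identify with its incidence vector. An integral flow of value $y$ is a sum of $y$ routes.

Let $\alpha_k:A\to\mathrm R_+$ be the balancing rate function in force when the $k$-th route is added $(1\le k\le y)$. We assume that each $\alpha_k$ is *admissible*, that is, some flow of value one is at most $\alpha_k$ on every arc. The balanced routing problem (P) is to choose routes $P_1,\dots,P_y$ as follows:

$$
(\mathrm P)\qquad\text{Minimize }\beta\quad\text{subject to}\quad\sum_{j\le k}P_j(a)\le\sum_{j\le k}\alpha_j(a)+\beta\qquad(a\in A,\ 0\le k\le y).
$$

If all the $\alpha_k$ are equal, this imposes the balance constraint of [10] at every stage. If routes could be split, then $\beta=0$ would be feasible by admissibility.

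A *chain of length $T$* is a sequence of flows $0=f_0\le f_1\le\dots\le f_T$ whose values are integers. A *rounding* of it is a chain $0=F_0\le F_1\le\dots\le F_T$ of integral flows such that $F_i$ and $f_i$ have the same value for each $i$. The *error* and the *excess* of the rounding are, respectively,

$$\max_{i,a}|F_i(a)-f_i(a)|\qquad\text{and}\qquad\max_{i,a}\,(F_i(a)-f_i(a)).$$

Let $E(m,T)$ be the supremum of the minimum error over all chains of length $T$ in acyclic networks with at most $m$ arcs. Define $E^+(m,T)$ in the same way for the excess. Clearly $E^+(m,T)\le E(m,T)$.

The three propositions of this section are standard. The first is the integrality of the flow polytope.

**Proposition 1** [5]. A flow $f$ with an integer value is a convex combination of integral flows $F$ of the same value which satisfy $\lfloor f(a)\rfloor\le F(a)\le\lceil f(a)\rceil$ for all $a\in A$. □

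**Proposition 2.** $E(m,T)\le\min\bigl(T,\sqrt{T\ln(4m)/2}\bigr)$.

**Proof:** As in [11], round the increments $f_i-f_{i-1}$ independently, using the coefficients in Proposition 1 as probabilities. Let $F_i$ be the sum of the first $i$ rounded increments. The error is at most $T$.

On a fixed arc, the errors of the increments are independent and have mean zero, and each lies in an interval of length one. By the maximal form of Hoeffding's inequality [7], some partial sum has absolute value at least $\lambda$ with probability at most $2\exp(-2\lambda^2/T)$. For $\lambda=\sqrt{T\ln(4m)/2}$, the sum of these probabilities over the arcs is at most $1/2$. □

**Proposition 3.** An integral flow $F$ of value $y\ge1$ can be written as $P_1+\dots+P_y$ so that

$$\Bigl|\sum_{j\le k}P_j(a)-\frac ky F(a)\Bigr|\le\lceil\log_2y\rceil\qquad(a\in A,\ 0\le k\le y).$$

**Proof:** The case $y=1$ is trivial. Otherwise, round $(\lfloor y/2\rfloor/y)F$ to $F'$ by Proposition 1. Since $F$ is integral, we have $0\le F'\le F$. The piecewise linear interpolation of $0,F',F$, parametrized by the flow value, differs from $(k/y)F$ by less than one on each arc. Apply induction to $F'$ and $F-F'$. □

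Suppose that $\{1,\dots,y\}$ is divided into $T$ consecutive *periods*, on each of which $\alpha_k$ does not change. For each period choose a flow of value one below its rate function, and multiply it by the length of the period. The partial sums of these flows form a chain of length $T$. By Propositions 2 and 3, Problem (P) has a solution with

$$\beta\le\min\bigl(T,\sqrt{T\ln(4m)/2}\bigr)+\lceil\log_2y\rceil.\tag{1}$$

In particular, $\beta=O(1+\log y)$ if the rate function never changes.

## 3. Lower Bounds for the Balanced Routing Problem

We first outline the construction. The middle part of the network consists of long lines in $T$ directions. The $i$-th increment of the chain sends half a unit along every line of direction $i$. Wherever lines meet, they are divided at random between two arcs. Section 3.1 shows that an integral flow overloads one of these arcs unless its routes change lines often. In Section 3.2 we attach the lines to $s$ and $t$ so that frequent changes overload an attaching arc. Section 3.3 uses a smaller attachment for the crossbar switch.

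### 3.1. The Case When Routes Seldom Turn

Fix integers $1\le h\le T$, and put

$$D=\frac{\sqrt{hT}}{50},\qquad Q=72\cdot16^hT,\qquad L=\lceil2Q\ln Q\rceil,\qquad U=8LT.$$

Since $Q\ge1152$, we have $Q\le L<Q^2$, and hence

$$Q\ln L<L.\tag{2}$$

Let $W$ and $\gamma_1,\dots,\gamma_T$ be integers such that

$$1\le W\le8LT^2,\qquad0\le\gamma_i\le W/(8L).\tag{3}$$

They will be specified in Sections 3.2 and 3.3. Put $\delta_i=(i,\gamma_i)$, $B=\{1,\dots,U\}\times\{1,\dots,W\}$ and $v=|B|/2$. Note that $v$ is an integer.

A *line* is a pair $\ell=(i,b)$ with *direction* $i\in\{1,\dots,T\}$ and *base* $b\in B$. For $1\le j\le L$, its *point in layer $j$* is $(j,\,b+j\delta_i)$. Distinct lines through a point have distinct directions. A point is called *full* if $T$ lines pass through it.

By (3), the points of a layer lie in $[1,9U/8]\times[1,9W/8]$, and every integer pair in $(U/8,U]\times(W/8,W]$ gives a full point. Therefore

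$$\text{each layer has at most }\tfrac{81}{64}|B|\text{ points, of which at least }\tfrac{49}{64}|B|\text{ are full.}\tag{4}$$

Choose a sign $\sigma(\ell,p)\in\{+1,-1\}$ for each line $\ell$ and each point $p$ on it. The middle part of the network has two kinds of arcs.

(i) Each point $p$ has two *test arcs* $a(p,+1)$ and $a(p,-1)$. No two test arcs share a vertex.

(ii) Each line $\ell$ has $L+1$ *links* $e(\ell,1),\dots,e(\ell,L+1)$. If $p$ is the point of $\ell$ in layer $j$, then $e(\ell,j)$ ends at the tail of $a(p,\sigma(\ell,p))$, and $e(\ell,j+1)$ starts at its head.

The first links will start on *entrance paths* leaving $s$, and the last links will end on *exit paths* leading to $t$. These paths use new vertices and are disjoint apart from $s$ and $t$. Thus the network is acyclic, and each line determines one *straight* route.

Let $g_i$ be the flow which sends $1/2$ along the straight route of each line of direction $i$. Its value is $v$. Put $g=g_1+\dots+g_T$.

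Any route $P$ uses links $e(\ell_1,1),\dots,e(\ell_{L+1},L+1)$ for some lines $\ell_j=(i_j,b_j)$. Since $\ell_j$ and $\ell_{j+1}$ have the same point in layer $j$, we get

$$b_{L+1}+(L+1)\delta_{i_{L+1}}-b_1=\sum_{j=1}^{L+1}\delta_{i_j}.\tag{5}$$

A *turn* of $P$ is an index $j\le L$ with $\ell_j\ne\ell_{j+1}$. For a direction $i$, define

$$d_i(P)=\sum_{j=1}^{L+1}(i_j-i)^2.$$

At a turn, at least one of $i_j$ and $i_{j+1}$ differs from $i$. Hence, for every $i$,

$$P\text{ has at most }2d_i(P)\text{ turns.}\tag{6}$$

**Proposition 4.** The signs can be chosen so that the following holds. If $F$ is a sum of $Tv$ routes which have at most $T|B|$ turns in total, then $F(a)>g(a)+D$ for some test arc $a$.

**Proof:** We first bound the number of possible loads on the links. Put $M=T|B|L$. Let $Z$ be the set of integer vectors $z(\ell,j)$, indexed by the lines $\ell$ and by $1\le j\le L$, such that

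$$\sum_\ell z(\ell,j)=Tv\qquad(1\le j\le L),\tag{7}$$

$$\sum_\ell\Bigl(|z(\ell,1)|+\sum_{j<L}|z(\ell,j+1)-z(\ell,j)|\Bigr)\le3T|B|.\tag{8}$$

The set $Z$ does not depend on the signs. If $F$ is as in the statement, then $z(\ell,j)=F(e(\ell,j))$ belongs to $Z$, because each route contributes one to the left side of (8) and each turn contributes at most two.

There are at most $(2M+1)^S$ integer vectors of dimension $M$ whose absolute values sum to at most $S$. Also $2M+1\le129L^3T^4\le L^8$. A vector $z$ is determined by the initial values and differences appearing in (8), so

$$|Z|\le\exp(24T|B|\ln L).\tag{9}$$

Now choose the signs independently and uniformly, and fix $z\in Z$. For a point $p$ in layer $j$, put

$$S_p=\sum_{\ell\ni p}\bigl(z(\ell,j)-\tfrac12\bigr),\qquad Y_p=\sum_{\ell\ni p}\sigma(\ell,p)\bigl(z(\ell,j)-\tfrac12\bigr).$$

If $z$ comes from a flow $F$, then $F-g$ takes the values $(S_p\pm Y_p)/2$ on the two test arcs of $p$. We say that $z$ *passes* if $S_p+|Y_p|\le2D$ for all $p$. It suffices to find signs for which no member of $Z$ passes.

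The numbers $S_p$ do not depend on the signs. If one of them exceeds $2D$, then $z$ never passes, so assume that $S_p\le2D$ for all $p$. By (7), the $S_p$ sum to zero in each layer. By (4), the nonnegative numbers $2D-S_p$ therefore sum to at most $\frac{81}{32}D|B|$ in each layer. Hence at most $\frac{81}{256}|B|$ points of a layer have $S_p<-6D$. Since $\frac{49}{64}-\frac{81}{256}>\frac13$, there are at least $L|B|/3$ full points with $S_p\ge-6D$ in all. If $z$ passes, then $Y_p\le8D$ at each of them.

At a full point, $Y_p$ is a sum of $T$ terms with independent signs, each of absolute value at least $1/2$. Divide the terms into $h$ groups, each with at least $\lfloor T/h\rfloor\ge T/(2h)$ terms. The sum $Y$ of one group satisfies

$$\mathbb EY^2\ge\frac T{8h},\qquad\mathbb EY^4\le3(\mathbb EY^2)^2.$$

The Paley–Zygmund inequality gives $\Pr(Y^2\ge\mathbb EY^2/4)\ge3/16$. By symmetry, $Y\ge\sqrt{T/(32h)}$ with probability at least $3/32>1/16$. The groups are independent, so with probability at least $16^{-h}$ we have

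$$Y_p\ge\sqrt{hT/32}>8D.$$

Different points use different signs. Thus $z$ passes with probability at most

$$(1-16^{-h})^{L|B|/3}\le\exp\Bigl(-\frac{L|B|}{3\cdot16^h}\Bigr)=\exp\Bigl(-\frac{24T|B|L}{Q}\Bigr).$$

By (2) and (9), the expected number of members of $Z$ which pass is less than one. □

From now on the signs are chosen as in Proposition 4.

### 3.2. General Case

We now attach the lines so that every rounding with small excess has few turns. Take

$$W=8LT^2,\qquad\gamma_i=i^2,\qquad H=24LT^2.$$

Then (3) holds and $|B|=64L^2T^3$. Define the *height* of a line $\ell=(i,(u,w))$ by

$$\eta(\ell)=w-2iu+2TU\in\{1,\dots,H\}.$$

For each direction $i$, add an entrance path $s,x_{i,H},\dots,x_{i,1}$ and an exit path $x'_{i,H},\dots,x'_{i,1},t$. Let $C_i$ be the set of the $2H$ arcs of these two paths. The first link of a line $\ell$ of direction $i$ starts at $x_{i,\eta(\ell)}$, and its last link ends at $x'_{i,\eta(\ell)}$.

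Call a route *$i$-regular* if it uses both the entrance path and the exit path of direction $i$. Such a route $P$ has $i_1=i_{L+1}=i$, so (5) gives $b_{L+1}-b_1=\sum_j(\delta_{i_j}-\delta_i)$. It follows that

$$\eta(\ell_{L+1})-\eta(\ell_1)=\sum_j\bigl(i_j^2-i^2-2i(i_j-i)\bigr)=d_i(P).$$

The route uses $H+1-\eta(\ell_1)$ entrance arcs and $\eta(\ell_{L+1})$ exit arcs. Hence

$$\text{an }i\text{-regular route }P\text{ uses exactly }H+1+d_i(P)\text{ arcs of }C_i.\tag{10}$$

**Proposition 5.** For all integers $1\le h\le T$, there is an acyclic network with $O(2^{13h}T^7\log^3(2T))$ arcs and a chain of length $T$ in it such that every rounding has excess greater than $\sqrt{hT}/50$. The value of the last flow is at most the number of arcs.

**Proof:** Use the network just described and the chain $f_i=g_1+\dots+g_i$. With $M=T|B|L=64L^3T^4$, there are at most $2M$ links, at most $3M$ test arcs, and $2HT\le M$ other arcs. Since $L=O(16^hhT\log(2T))$, the number of arcs is as stated. The last value $Tv$ is less than the number of links.

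Suppose that a rounding $F_0,\dots,F_T$ has excess at most $D$. Decompose $F_i-F_{i-1}$ into $v$ routes, and call them the $i$-th *batch*.

Let $a_k$ be the first arc of the entrance path of direction $k$. Then $f_i(a_k)=v$ for $k\le i$, and $f_i(a_k)=0$ for $k>i$. The flows $F_i$ and $f_i$ have the same value, and $F_i(a_k)\le f_i(a_k)+D$ for all $k$. Therefore

$$F_i(a_i)\ge v-(T-1)D.$$

We also have $F_{i-1}(a_i)\le D$. Thus at most $TD$ routes of the $i$-th batch avoid $a_i$. The same argument applies to the last arcs of the exit paths. Consequently, all but at most $2TD$ routes of the $i$-th batch are $i$-regular.

Among $g_1,\dots,g_T$, only $g_i$ uses $C_i$. Summing (10) over the $i$-regular routes of the batch, we obtain

$$\sum_P\bigl(H+1+d_i(P)\bigr)\le\sum_{a\in C_i}F_i(a)\le v(H+1)+2HD.$$

The left side has at least $v-2TD$ terms, so

$$\sum_Pd_i(P)\le2HD+2TD(H+1)\le6TDH.$$

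By (6), these routes have at most $12TDH$ turns. Each of the other routes has at most $L$ turns. Since $2L\le H$ and $D\le L/50$, the whole batch has at most

$$12TDH+2TDL\le13TDH=312DLT^3\le|B|$$

turns. Hence $F_T$ is a sum of $Tv$ routes with at most $T|B|$ turns. Proposition 4 gives a test arc $a$ with $F_T(a)>f_T(a)+D$, which is a contradiction. □

We can now prove the main result.

**Theorem 6.** There is an absolute constant $c>0$ such that, for all $T\ge1$ and $m\ge\max(2,T^8)$,

$$c\min\bigl(T,\sqrt{T\ln m}\bigr)\le E^+(m,T)\le E(m,T)\le\min\bigl(T,\sqrt{T\ln(4m)/2}\bigr).$$

**Proof:** The upper bound is Proposition 2. Let $m_0\ge2^{200}$ be a sufficiently large absolute constant. For $m\ge m_0$, apply Proposition 5 with

$$h=\min\bigl(T,\lfloor(\log_2m)/200\rfloor\bigr).$$

The network has $O(m^{13/200+7/8}\log^3m)=O(m^{0.94}\log^3m)$ arcs, which is at most $m$. Moreover, $\sqrt{hT}\ge\min\bigl(T,\sqrt{T\log_2m}/20\bigr)$.

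For $m<m_0$, the length $T$ is bounded by a constant. Take two parallel arcs, and let each of $f_1,\dots,f_T$ be $1/2$ on both. Every rounding has excess $1/2$, which suffices if $c$ is small enough. □

**Corollary 7.** Consider Problem (P) with admissible rate functions, at most $m$ arcs and at most $m$ routes.

(a) If $m\ge\max(2,T^8)$, there is an instance with at most $T$ periods whose optimal value is at least $c\min(T,\sqrt{T\ln m})$. If also $T\ge\ln m$, this matches (1) up to a constant factor.

(b) If the number of periods is unrestricted, there are instances whose optimal value is $\Omega\bigl(m^{1/14}/(\log m)^{3/14}\bigr)$.

**Proof:** In the network of Proposition 5, let the $i$-th period consist of $v$ steps with rate function $g_i/v$. The route counts at the ends of the periods form a rounding of the chain $(f_i)$ with excess at most $\beta$.

For (a), choose $h$ as in Theorem 6. When $m<m_0$, use instead one route and two parallel arcs with rates $1/2$. If $T\ge\ln m$, the last term of (1) is $O(\sqrt{T\ln m})$.

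For (b), take $h=1$, and take $T$ to be the integer part of a small constant times $(m/\log^3m)^{1/7}$. □

### 3.3. The Case of a Crossbar Switch

Let $X_1,\dots,X_K$ be doubly stochastic $N\times N$ matrices. A *schedule* (without speedup) is a sequence $\Pi_1,\dots,\Pi_K$ of permutation matrices. Its *lag* is the largest entry of

$$\sum_{j\le k}(X_j-\Pi_j)\qquad(0\le k\le K).$$

The schedule may depend on all the $X_j$, and it may use entries whose rates are zero.

We shall repeat the flows $g_1,\dots,g_T$ for many rounds. This lets the links themselves measure the quadratic part of $d_i(P)$, so that $W$ can be much smaller than in Section 3.2.

**Theorem 8.** For every sufficiently large $N$, there is a sequence of at most $N^8$ doubly stochastic $N\times N$ matrices for which every schedule has lag $\Omega\bigl(N^{1/7}/(\log N)^{2/7}\bigr)$.

**Proof:** *Step 1: The network.* In Section 3.1 take $h=1$, $W=\lceil\sqrt T\rceil$ and $\gamma_i=0$. Add one entrance path $s,x_1,\dots,x_U$ and one exit path $x'_{2U},\dots,x'_1,t$. The first link of the line $(i,(u,w))$ starts at $x_u$, and its last link ends at $x'_{u+(L+1)i}$. This vertex exists because $(L+1)T\le U$.

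The ends of a link determine its line, so there are no parallel arcs. The number of vertices is $O(L|B|)=O(T^{7/2}\log^2(2T))$. We may therefore choose $T=\Omega((N/\log^2N)^{2/7})$ and add isolated vertices so that there are exactly $N$ vertices.

For a real function $f$ on the arcs, let $\varphi(f)$ be its sum over the exit arcs minus its sum over the entrance arcs. Let $\psi(f)$ be the sum of $i^2f(e)$ over all links $e$, where $i$ is the direction of the line of $e$. For a route $P$, the first coordinate of (5) gives $\varphi(P)=\sum_ji_j$. Therefore

$$d_i(P)=\psi(P)-2i\varphi(P)+(L+1)i^2.\tag{11}$$

*Step 2: The matrices.* Index the rows and columns by the vertices. Call an entry *proper* if it is an arc, the pair $(t,s)$, or a diagonal entry other than $(s,s)$ and $(t,t)$.

A route, closed by $(t,s)$ and completed by fixed points, gives a permutation matrix which uses only proper entries. Conversely, every such permutation matrix arises from a route, because it maps $t$ to $s$ and the network is acyclic.

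Let $X^{(i)}$ be the average of the permutation matrices of the straight routes of direction $i$. On the arcs it equals $g_i/v$. A *round* consists of $v$ copies of $X^{(1)}$, then $v$ copies of $X^{(2)}$, and so on up to $X^{(T)}$. We call these the $T$ *phases* of the round. Our sequence consists of $N^3$ consecutive blocks, each of $R=2TN^3$ rounds. Its length is $T^2|B|N^6\le N^8$, since $T\le L$ and $L|B|\le N$.

*Step 3: Consequences of a small lag.* Suppose that a schedule has lag at most $\Delta=D/2=\sqrt T/100$. At any time $k$, consider the error matrix $\sum_{j\le k}(\Pi_j-X_j)$. Its rows and columns sum to zero, all its entries are at least $-\Delta$, and its improper entries are nonnegative. We obtain the following.

(a) Every entry has absolute value at most $N\Delta$.

(b) The improper entries sum to at most $N^2\Delta<N^3$.

(c) The entry of a test arc, an entrance arc or an exit arc has absolute value at most $\Delta$.

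For (c), note that the row of a test arc or an exit arc contains only two proper entries. The same is true of the column of an entrance arc.

By (b), applied at the final time, there is a block in which the schedule uses no improper entry. Each step of this block is therefore a route.

*Step 4: A round with few turns.* Consider a round of this block. Let $\varepsilon_0$ be the error on the arcs at its start, and $\varepsilon_i$ the error after its $i$-th phase. The $v$ routes of that phase sum to $g_i+\varepsilon_i-\varepsilon_{i-1}$. The flow $g_i$ is a combination, with total weight $v$, of routes with $d_i=0$. Hence, by (11), the sum of $d_i(P)$ over the routes of the phase is

$$\psi(\varepsilon_i-\varepsilon_{i-1})-2i\,\varphi(\varepsilon_i-\varepsilon_{i-1}).$$

By (c), $|\varphi(\varepsilon_i)|\le3U\Delta$. The sum over all phases of the round is thus

$$\psi(\varepsilon_T)-\psi(\varepsilon_0)-2T\varphi(\varepsilon_T)+2\sum_{i=0}^{T-1}\varphi(\varepsilon_i)\le\psi(\varepsilon_T)-\psi(\varepsilon_0)+12TU\Delta.\tag{12}$$

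By (a), the value of $\psi$ on the error never exceeds $T^2N^3\Delta$ in absolute value. The differences $\psi(\varepsilon_T)-\psi(\varepsilon_0)$ telescope over the $R$ rounds of the block. In some round, therefore, this difference is at most $2T^2N^3\Delta/R=T\Delta$.

By (6) and (12), the $Tv$ routes of that round have at most

$$26TU\Delta\le TUW=T|B|$$

turns. Their sum is $g+\varepsilon_T-\varepsilon_0$. Proposition 4 gives a test arc $a$ with $\varepsilon_T(a)-\varepsilon_0(a)>D=2\Delta$, contrary to (c). Hence every schedule has lag greater than $\sqrt T/100$. □

For comparison, we record an upper bound which follows from known results by a standard halving argument. W. Banaszczyk [1] proved that any $n$ vectors of Euclidean length at most one in $\mathrm R^d$ can be signed so that all coordinates of all partial sums are $O(\sqrt{\log(2dn)})$ in absolute value.

**Proposition 9.** Any $K$ doubly stochastic $N\times N$ matrices have a schedule with lag $O(\sqrt{N\log(2NK)})$.

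**Proof:** For a sufficiently large $r$, approximate each $X_k$ within $1/K$ in every entry by an average of $2^r$ permutation matrices. Suppose that each average currently has $2^j$ terms. Pair the terms within each average, and list the differences of the pairs in order of time. Each difference has Euclidean length at most $\sqrt{2N}$.

Sign the differences by Banaszczyk's theorem, and keep from each pair the term which receives a plus sign. The new averages have $2^{j-1}$ terms, and every entry of every partial sum changes by $O\bigl(2^{-j}\sqrt{N(j+\log(2NK))}\bigr)$. Summing over $j=r,\dots,1$ proves the claim. □

Thus, for sequences of at most $N^8$ matrices, the worst-case lag lies between $N^{1/7-o(1)}$ and $N^{1/2+o(1)}$. We leave open its exact exponent, and also the order of $E(m,T)$ for $m<T^8$.

**Example.** The role of the entrances and exits can already be seen for $T=2$. Take four vertex-disjoint arcs $a,b,c,d$ and further vertices $s,t,s_1,s_2,t_1,t_2$. Add the connecting arcs needed for the following four routes:

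$$
\begin{aligned}
P&:\ s,s_1,a,b,t_1,t, &\qquad P'&:\ s,s_1,c,d,t_1,t,\\
R&:\ s,s_2,a,c,t_2,t, &\qquad R'&:\ s,s_2,b,d,t_2,t.
\end{aligned}
$$

Let $f_1=(P+P')/2$ and $f_2=f_1+(R+R')/2$. Then $f_2$ equals one on each of $a,b,c,d$.

Suppose that a rounding has excess less than one. Its first route lies in the support of $f_1$, so it is $P$ or $P'$. Its second route must pass through $s_2$ and $t_2$, since $(s,s_1)$ and $(t_1,t)$ cannot be used twice. Hence the second route contains one of $a,b$ and one of $c,d$. It therefore shares one of these four arcs with the first route, and the excess on that arc is one. So $f_1$ and $f_2$ can each be rounded with error less than one, but the chain cannot.
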